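# Stable Oscillations of the WMMSE Algorithm: Nonconvergence and a Linear Gap to Every Local Maximum in Sparse MIMO Interference Channels

Claude

*Autonomous unpublished manuscript*

***Abstract*—Consider the weighted minimum mean-square error (WMMSE) algorithm for sum-rate maximization. Its limit points are known to be stationary. We construct sparse channels showing that this guarantee cannot be strengthened to convergence or to local optimality, even when the initial point is random and every update is unique. On a five-user interference channel, the transmit beamformers approach a cycle of period two from almost every full-power initial point. For every δ > 0 and infinitely many K, there is a K-user channel with direct-link SNRs at most 6 on which every local maximum has sum rate Ω(K). Yet with probability at least 1 − δ over a uniform full-power initial point, WMMSE never exceeds 11 bits and all its limit points are strict saddles. This failure holds on an open set of initial points. In the positive direction, the receivers, weights and user rates converge on every MIMO interfering broadcast channel. The transmit beamformers converge in a single cell whenever the initial sum rate is positive, but can oscillate in two cells.**

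***Index Terms*—Block coordinate descent, MIMO interfering broadcast channel, saddle point, sum-rate maximization, weighted MMSE.**

## I. Introduction

CONSIDER a cellular network whose base stations choose linear beamformers to maximize the sum rate, with interference treated as noise. The problem is NP-hard [3], and the standard local method for it is the WMMSE algorithm. It was introduced for one cell in [2] and extended to interfering cells by Shi, Razaviyayn, Luo and He [1]. Theorem 3 of [1] states that every limit point of the iterates is stationary. The algorithm is often credited with more, namely convergence to a local optimum; see the introduction of [1], and also [7]. This paper asks whether the stronger description is true, at least for a random initial point.

Later analyses have kept stationarity as their conclusion. Reference [4] places WMMSE in a general theory of successive upper-bound minimization. Reference [5] relates it to fractional programming and minorization-maximization. Recently, [6] proved that $O(1/\epsilon^2)$ iterations reach an $\epsilon$-stationary point in multiuser MISO channels.

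General optimization theory suggests that more should hold. On analytic objectives, bounded iterates of block descent converge when the updates are proximal or uniformly strongly convex [8], [9]. Randomly initialized gradient and proximal block methods avoid strict saddles [10], [11], as does alternating minimization under nondegeneracy assumptions [12]. The closest counterexamples we know are Powell's three-block cycles [13] and the smooth convex examples of Bolte and Pauwels [14]. Both use specially built objectives rather than sum rates.

We show that both expectations fail for WMMSE. The beamformers can oscillate from almost every full-power initial point (Theorem 2). Our main result, Theorem 4, shows that the oscillation can make a set of strict saddles attracting. WMMSE then loses a factor of order $K$ against the *worst* local maximum, on a channel where all local maxima are within a constant factor of the optimum. We also identify what always converges (Theorem 1), and show that two cells are enough for oscillation (Theorem 3). The examples use multi-antenna receivers and exact zeros in the channel matrices. No failure is claimed for randomly drawn channels.

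As for notation, $(\cdot)^H$ is the conjugate transpose and a bar is complex conjugation. A superscript $t$ counts iterations, and a prime marks the next iterate. Logarithms are natural, so one bit equals $\log 2$.

## II. System Model and Problem Formulation

### A. Sum-Rate Maximization and the WMMSE Iteration

There are $K$ base stations. User $i$ is served by station $k(i)$ with beamformer $\mathbf V_i$, and has weight $\alpha_i>0$ and noise power $\sigma_i^2>0$. The feasible set $\mathbb S$ is given by $\sum_{i:k(i)=k}\|\mathbf V_i\|_F^2\le P_k$ for all $k$, where $P_k>0$. With channel matrices $\mathbf H_{ik}$ and receivers $\mathbf U_i$, the received covariance and the MSE matrix are

$$\mathbf J_i=\sigma_i^2\mathbf I+\sum_j\mathbf H_{ik(j)}\mathbf V_j\mathbf V_j^H\mathbf H_{ik(j)}^H,$$

$$\mathbf E_i=\mathbf I-\mathbf U_i^H\mathbf H_{ik(i)}\mathbf V_i-\mathbf V_i^H\mathbf H_{ik(i)}^H\mathbf U_i+\mathbf U_i^H\mathbf J_i\mathbf U_i .$$

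For $\mathbf X=(\mathbf U,\mathbf W)$ with $\mathbf W_i\succ\mathbf 0$, let

$$\psi(\mathbf X,\mathbf V)=\sum_i\alpha_i\big(\operatorname{Tr}(\mathbf W_i\mathbf E_i)-\log\det\mathbf W_i\big).$$

The unique minimizer $\mathbf X(\mathbf V)$ of $\psi(\cdot,\mathbf V)$ has $\mathbf U_i=\mathbf J_i^{-1}\mathbf H_{ik(i)}\mathbf V_i$ and $\mathbf W_i=\mathbf E_i^{-1}$. At this minimizer, $\log\det\mathbf W_i$ is the rate $R_i(\mathbf V)$ [1]. The goal is to maximize $R=\sum_i\alpha_iR_i$ on $\mathbb S$, and the WMMSE iteration is

$$\mathbf X^t=\mathbf X(\mathbf V^t),\qquad \mathbf V^{t+1}\in\arg\min_{\mathbf V\in\mathbb S}\psi(\mathbf X^t,\mathbf V).\tag{1}$$

It never decreases $R$. We study it in exact arithmetic, without a stopping test.

As in [1, Table I], a *full-power* initial point divides each budget $P_k$ equally among the users of cell $k$. Probabilities, and the words "almost every", refer to the uniform distribution on this product of spheres. A *strict saddle* is a stationary point lying in the interior of a feasible line segment along which $R$ has a positive second derivative. Such a point is not a local maximum.

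Our examples have unit weights, unit noise and one stream per user. Put $\mathbf s_i=\mathbf H_{ik(i)}\mathbf v_i$, $\boldsymbol\Upsilon_i=\mathbf J_i-\mathbf s_i\mathbf s_i^H$ and $\mathbf g_i=\boldsymbol\Upsilon_i^{-1}\mathbf s_i$. The SINR is $\gamma_i=\mathbf s_i^H\mathbf g_i$, and $w_i=1+\gamma_i$, $\mathbf u_i=\mathbf g_i/w_i$. The terms of $\psi$ that involve the new beamformer $\mathbf v_i'$ are therefore

$$\sum_j\frac{|\mathbf g_j^H\mathbf H_{jk(i)}\mathbf v_i'|^2}{1+\gamma_j}-2\operatorname{Re}\big(\mathbf g_i^H\mathbf H_{ik(i)}\mathbf v_i'\big).\tag{2}$$

In (2), a single-antenna receiver $j$ charges the price

$$\pi_j=\frac{|s_j|^2}{\Upsilon_j(\Upsilon_j+|s_j|^2)}\tag{3}$$

per unit of received power.

### B. Convergence of the Receivers and the Rates

The first result limits what a counterexample can do.

*Theorem 1:* For every channel, every $\mathbf V^0\in\mathbb S$ and every choice of minimizers in (1), we have $\sum_t\|\mathbf X^{t+1}-\mathbf X^t\|<\infty$. Hence $\mathbf X^t$ has a limit $\mathbf X^*$, and each rate $R_i(\mathbf V^t)$ converges. The beamformers of a station converge if its part of the problem $\min_{\mathbb S}\psi(\mathbf X^*,\cdot)$ has a unique solution. In particular, $\mathbf V^t$ converges if $K=1$ and $R(\mathbf V^0)>0$.

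The proof is in Appendix A. It applies the Łojasiewicz inequality to a value function, a technique taken from [15]; see also [17].

## III. Oscillation of the Transmit Beamformers

### A. A Five-User Interference Channel

Transmitter 1 has three antennas and budget $P=7/5$. Write its beamformer as

$$\mathbf v_1=(x,\;y/60,\;z),\qquad p=|x|^2 .$$

Transmitters 2 to 5 have one antenna and budget 1, and each is heard only by its own receiver. Table I defines the channel.

**TABLE I. The five-user channel**

| Receiver $i$ | $\mathbf H_{i1}\mathbf v_1$ | $\mathbf H_{ii}v_i$ for $i\ge2$ |
|---|---|---|
| 1 | $\sqrt3\,x$ | |
| 2, 3 | $x$ | $\sqrt6\,v_i$ |
| 4 | $(z,\ y)$ | $(\sqrt3\,v_4,\ 0)$ |
| 5 | $(z,\ x,\ 2y)$ | $(\sqrt3\,v_5,\ 0,\ 0)$ |

*Theorem 2:* On this channel, for almost every full-power initial point, all updates in (1) are unique and $\mathbf V^t$ does not converge. More precisely, there are $x^*,y^*$ of modulus one such that
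$$x^t\to x^*,\qquad (-1)^ty^t\to y^*,\qquad z^t\to0 .$$
The sum rate tends to 10 bits.

The proof is in Appendix B. Its core is a closed form for the iteration, which we derive here.

By (2), the unconstrained update of transmitter $i\in\{2,\dots,5\}$ is $v_i(1+1/\gamma_i)$. Since $\gamma_i\le6|v_i|^2$,

$$|v_i|>0.9\quad\Longrightarrow\quad |v_i'|=1.\tag{4}$$

So these transmitters stay at full power.

Receivers 4 and 5 see an interference vector of the form $(z,\mathbf r_i)$. By the matrix inversion lemma, $\mathbf g_i$ is proportional to $(1+\|\mathbf r_i\|^2,\,-\bar z\mathbf r_i)$, and

$$\gamma_i=3|v_i|^2\beta_i,\qquad \beta_i=\frac{1+\|\mathbf r_i\|^2}{1+\|\mathbf r_i\|^2+|z|^2}.$$

Up to a constant, the cost (2) of transmitter 1 is then

$$\Phi=\frac3m|x'-mx|^2+\pi_4\left|z'-z\frac{\bar yy'}{1+|y|^2}\right|^2+\pi_5\left|z'-z\frac{\bar xx'+4\bar yy'}{1+p+4|y|^2}\right|^2.\tag{5}$$

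Here $\pi_i=3\beta_i^2/(1+3\beta_i)$ for $i=4,5$, and $m=m(p)$ is given by

$$\frac1m=\frac{3p}{1+3p}+\frac4{(1+p)(7+p)}=1+(p-1)h(p),\qquad h(p)=\frac{3-p}{(1+3p)(1+p)(7+p)}.$$

Suppose $yz\ne0$ and write $z'=\lambda z$. The three squares in (5) vanish exactly when $x'=mx$, $\bar yy'=\lambda(1+|y|^2)$ and $\lambda(p-3)=mp$. This square linear system has one solution. Hence $\Phi$ is strictly convex, and its unconstrained minimizer is

$$x'=mx,\qquad y'=-\ell\Big(y+\frac1{\bar y}\Big),\qquad z'=-\ell z,\qquad\text{where }\ \ell=\ell(p)=\frac{mp}{3-p}.\tag{6}$$

The mechanism is clearest when $|x|=1$. Then (6) reads

$$x'=x,\qquad y'=-\tfrac12\big(y+1/\bar y\big),\qquad z'=-\tfrac12z .$$

This is Heron's square-root iteration in $y$, with the sign reversed at each step. One trajectory is $(1,\,(-1)^t,\,(-1/2)^t/2)$. Receivers 4 and 5 use their extra antennas to cancel the leakage $z$, and the transmitter's best reply to the two cancellers is to reverse $y$. The benefit of reversing and the curvature of $\Phi$ in $y'$ are both of order $|z|^2$. So the step keeps its length while the benefit vanishes. This loss of curvature is why the results of [8]–[12] do not apply.

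On moduli, (6) acts by the map

$$T(r,s)=\big(r\,m(r^2),\ \ell(r^2)(s+1/s)\big),\qquad (r,s)=(|x|,|y|).\tag{7}$$

It fixes $(1,1)$, where its Jacobian is triangular with eigenvalues $15/16$ and $0$.

The exact values of the nonzero gains do not matter. If they are perturbed slightly, the same calculation gives (6) with $y+b/\bar y$ in place of $y+1/\bar y$, where $b,m,\ell$ are positive and depend smoothly on the gains. The attracting fixed point of (7) persists, and so does the oscillation near it.

### B. Two Cells

The single-cell statement in Theorem 1 is sharp. Merge transmitters 2 to 5 into one station with four antennas and budget 4, serving users 2 to 5 over the same physical channels.

*Theorem 3:* On this two-cell channel there is a relatively open subset of $\mathbb S$, containing full-power points, from which all updates are unique and $\mathbf V^t$ does not converge.

The proof is in Appendix C.

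## IV. Attracting Saddle Points and the Sum-Rate Gap

We now show that the oscillation can cost almost all of the throughput.

*Theorem 4:* There is an absolute constant $N$ with the following property. For every integer $n\ge1$ and every $\delta>0$, there is an interference channel with $K=7+nN$ single-stream users, unit weights, at most three antennas per node and direct-link SNRs at most 6, such that:

(a) Every local maximum of $R$ on $\mathbb S$ has sum rate at least $n=(K-7)/N$ bits. The global maximum is below $3K$ bits.

(b) There is a relatively open set $\Omega\subset\mathbb S$ that contains a random full-power initial point with probability at least $1-\delta$. From every point of $\Omega$, all updates are unique, $\mathbf V^t$ does not converge, every limit point is a strict saddle, and $R(\mathbf V^t)$ is at most 11 bits for all $t$.

In particular, with probability at least $1-r\delta$, the best of $r$ random restarts is worse than every local maximum by a factor of at least $(K-7)/(11N)$. The constant $N$ is large, and some cross gains depend on $n$ and $\delta$.

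We give the channel here and the proof in Appendix D. Let $\boldsymbol\xi=(x,y)$, so that $\|\boldsymbol\xi\|\le71$ at feasible points. By compactness, there is a finite set $\mathcal D$ of unit vectors in $\mathbb C^2$ such that

$$\min_{\mathbf d\in\mathcal D}\,200\,|\mathbf d^H\boldsymbol\xi|\le1\quad\text{whenever }\|\boldsymbol\xi\|\le71.\tag{8}$$

Put $N=|\mathcal D|$. To the five-user channel add links 6 and 7 and $nN$ *candidate* links, all with single antennas and budget 1. Each candidate $j$ has a direction $\mathbf d_j\in\mathcal D$, and each direction is used $n$ times. Table II lists the new amplitude gains; all others are zero. The parameter $\Gamma$ will be chosen large.

**TABLE II. The additional links**

| Receiver | Direct gain | Interference |
|---|---|---|
| 6 | $1$ | gain $1$ from transmitter 7 and from each candidate |
| 7 | $1/K$ | none |
| candidate $j$ | $\sqrt2$ | amplitude $200\,\mathbf d_j^H\boldsymbol\xi$ from transmitter 1; gain $\sqrt\Gamma$ from transmitter 7 |

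Whatever transmitter 1 does, (8) leaves at least $n$ candidates nearly free of its interference, and they are worth switching on. WMMSE does amplify such a candidate, by a bounded factor. At the next iteration $y$ has changed sign, the same candidate is heavily jammed, and it loses more than it gained. So every candidate decays, although at each limit point some candidate would raise the sum rate. Link 7 only serves to make the candidates weak after the first iteration.

## V. Concluding Remarks

The guarantee of [1] extends to convergence of the receivers, weights and rates. It does not extend to convergence of the transmit beamformers once there are two cells. In general interference channels, random initialization does not provide local optimality, or even a constant fraction of the value of the worst local maximum. The stopping test of [1] watches only the sum rate, so it is eventually met in all our examples and gives no warning. Whether uniquely defined iterates can oscillate when every receiver has one antenna is left open.

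## Appendix A: Proof of Theorem 1

We use the following form of [16, Theorem 3.1]. Let $G$ be continuous and subanalytic near a point $\mathbf a$ at which $\mathbf 0$ is a limiting subgradient. Then there are $\theta\in[0,1)$ and $C$ such that $|G(\mathbf X)-G(\mathbf a)|^\theta\le C\|\boldsymbol\zeta\|$ for all $\mathbf X$ near $\mathbf a$ with $G(\mathbf X)\ne G(\mathbf a)$ and all Fréchet subgradients $\boldsymbol\zeta$ of $G$ at $\mathbf X$.

*Proof:* Below, $c$ and $C$ denote positive constants independent of $t$. Since $\mathbb S$ is compact, the $\mathbf U^t_i$ are bounded and $\mathbf I\preceq\mathbf W_i^t\preceq C\mathbf I$. Let $F(\mathbf X)=\min_{\mathbb S}\psi(\mathbf X,\cdot)$. This is a continuous semialgebraic function plus an analytic one, so it is subanalytic near every point with $\mathbf W_i\succ\mathbf 0$.

For $\mathbf X'=\mathbf X(\mathbf V')$, completing the square shows that $\psi(\mathbf X,\mathbf V')-\psi(\mathbf X',\mathbf V')$ equals

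$$\sum_i\alpha_i\Big[\operatorname{Tr}\big(\mathbf W_i(\mathbf U_i-\mathbf U_i')^H\mathbf J_i'(\mathbf U_i-\mathbf U_i')\big)+B(\mathbf W_i,\mathbf W_i')\Big].$$

Here $B$ is the Bregman divergence of $-\log\det$, which is strongly convex on $\mathbf I\preceq\mathbf W\preceq C\mathbf I$, and $\mathbf J_i'\succeq\sigma_i^2\mathbf I$. With $\Delta_t=\|\mathbf X^{t+1}-\mathbf X^t\|$ we obtain

$$F(\mathbf X^t)-F(\mathbf X^{t+1})\ge\psi(\mathbf X^t,\mathbf V^{t+1})-\psi(\mathbf X^{t+1},\mathbf V^{t+1})\ge c\Delta_t^2.\tag{9}$$

Thus $F(\mathbf X^t)$ decreases to a limit $F^*$, and $\Delta_t\to0$.

We have $-F\ge-\psi(\cdot,\mathbf V^{t+1})$, with equality at $\mathbf X^t$. So $\boldsymbol\zeta_t=-\nabla_{\mathbf X}\psi(\mathbf X^t,\mathbf V^{t+1})$ is a Fréchet subgradient of $-F$ at $\mathbf X^t$. Since $\nabla_{\mathbf X}\psi(\mathbf X^{t+1},\mathbf V^{t+1})=\mathbf 0$, we have $\|\boldsymbol\zeta_t\|\le C\Delta_t$. The quoted inequality therefore applies to $-F$ at each limit point of $\mathbf X^t$.

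Let $e_t=F(\mathbf X^t)-F^*$. If some $e_t$ is zero, then $\mathbf X^t$ is eventually constant by (9). Otherwise, a finite cover of the limit set gives $e_t^\theta\le C\Delta_t$ for one $\theta<1$ and all large $t$. By concavity and (9),

$$e_t^{1-\theta}-e_{t+1}^{1-\theta}\ge(1-\theta)e_t^{-\theta}(e_t-e_{t+1})\ge c\Delta_t .$$

Summing gives $\sum_t\Delta_t<\infty$. The rates $\log\det\mathbf W_i^t$ therefore converge.

Every limit point $\mathbf V^*$ minimizes $\psi(\mathbf X^*,\cdot)$ on $\mathbb S$ and satisfies $\mathbf X(\mathbf V^*)=\mathbf X^*$. This minimization separates across stations, which proves the claim about unique solutions.

Finally, let $K=1$ and $R(\mathbf V^0)>0$. Then $\mathbf U^*\neq\mathbf 0$. If the multiplier of the power constraint were zero, both $\nabla_{\mathbf U}\psi$ and $\nabla_{\mathbf V}\psi$ would vanish at $(\mathbf X^*,\mathbf V^*)$. However,

$$\psi\big((\mathbf U^*/s,\mathbf W^*),\,s\mathbf V^*\big)=\text{const}+s^{-2}\sum_i\alpha_i\sigma_i^2\operatorname{Tr}(\mathbf W_i^*\mathbf U_i^{*H}\mathbf U_i^*)$$

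has a nonzero derivative at $s=1$. So the multiplier is positive, the Lagrangian is strictly convex, and the solution is unique. ∎

## Appendix B: Proof of Theorem 2

*Proof:* *Step 1: scalar estimates.* The function $h$ decreases on $[0,P]$, with $h(0)=3/7$, $h(1)=1/32$ and $h(P)>1/70$. Let $\hat p=m^2p$, so that $\ell=\sqrt{p\hat p}/(3-p)$.

- If $p\le1$, then $1\ge1/m\ge(1+p)/2\ge\sqrt p$. Hence $m\le2$, $p\le\hat p\le1$ and $\ell\le1/2$.
- If $p>1$, then $1<1/m\le1+(p-1)/32\le\sqrt p$. Hence $1\le\hat p<p$ and $1/2\le\ell\le7/8$.

Put $\kappa=1/2$ in the first case and $\kappa=7/8$ in the second. Then $\ell\le\kappa$ and

$$\hat p+\kappa^2(P-p)\le P-1/175.\tag{10}$$

Indeed, in the first case the left side is at most $1.35$. In the second, add the inequalities $p-\hat p=\hat p(m^{-2}-1)\ge(p-1)/70$ and $(1-\kappa^2)(P-p)\ge(P-p)/70$.

*Step 2: an invariant set.* Let $\mathcal G$ be the set of feasible $\mathbf v_1$ with $xz\ne0$ and $|y|\ge\ell(p)/4$. On $\mathcal G$, the power of the point (6) is

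$$\hat p+\ell^2\Big(\frac{|y|^2}{3600}+|z|^2\Big)+\frac{\ell^2(2+|y|^{-2})}{3600}\le\hat p+\kappa^2(P-p)+\frac1{200}<P .$$

So (6) is the update there.

Whenever $xyz\ne0$ and (6) is feasible, it lies in $\mathcal G$. To see this, note that $|y'|\ge2\ell(p)$. For $p>1$ this is at least 1. For $p\le1$ we have $\ell(\hat p)\le\hat p\le2mp\le6\ell(p)$. In both cases $|y'|\ge\ell(\hat p)/4$.

Along an orbit in $\mathcal G$, $p$ moves monotonically toward 1. It converges to 1 because $m(p)=1$ only there. Thus $\ell\to1/2$ and $z\to0$. The bounded sequence $s_t=|y^t|$ obeys $s'=\ell(s+1/s)$. This gives first $\liminf s_t\ge1$, and then $\limsup s_t\le(\limsup s_t+1)/2$. So $s_t\to1$. The phase of $x$ is constant, and that of $y$ changes by $\pi$ at each step. All five SINRs tend to 3, so the sum rate tends to 10 bits.

*Step 3: almost every orbit enters $\mathcal G$.* Let $xyz\ne0$. By Step 2, it remains to treat a first iteration with $|y|<\ell/4$ and a positive power multiplier $\mu$. Rotating phases, we may assume $x,y,z>0$. The unique minimizer is then real. Put

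$$a_1=\frac{zy}{1+y^2},\qquad a_2=\frac{4zy}{1+p+4y^2},\qquad a_3=\frac{zx}{1+p+4y^2}.$$

Since $p<3$, we have $a_2>a_1$. The update minimizes

$$\frac3m(x'-mx)^2+\pi_4(z'-a_1y')^2+\pi_5(z'-a_2y'-a_3x')^2+\mu\Big(x'^2+\frac{y'^2}{3600}+z'^2\Big).\tag{11}$$

Minimizing over $(y',z')$ leaves the first term plus a positive multiple of $x'^2$. Hence $0<x'<mx$. The normal equations for $(y',z')$ have a determinant $D>0$ and give

$$y'=-\frac{\pi_5a_3x'}{D}\big[\pi_4(a_2-a_1)+\mu a_2\big],\qquad z'=\frac{\pi_5a_3x'}{D}\Big[\frac{\mu}{3600}-\pi_4a_1(a_2-a_1)\Big].\tag{12}$$

Thus $y'<0$. The normal equation for $z'$ also makes it a convex combination of $0$, $a_1y'$ and $a_2y'+a_3x'$. So $|z'|\le\max\{a_2|y'|,\,a_3x'\}$.

Now $a_2\le4zy\le\kappa z$ and $a_3x'\le z\sqrt{\hat p}/2\le\kappa z$. If $|y'|\le1$, the new power is at most $\hat p+\kappa^2z^2+1/3600$. This is below $P$ by (10), contradicting $\mu>0$. Hence $|y'|>1$, and the new point is in $\mathcal G$ unless $z'=0$.

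By (12), $z'=0$ forces $\mu=\mu_0:=3600\,\pi_4a_1(a_2-a_1)$. Let $M(x,y,z)$ be the power of the minimizer of (11) with $\mu=\mu_0$. This function is real analytic on the connected surface

$$\{x,y,z>0:\ x^2+y^2/3600+z^2=P\}.$$

The power of the minimizer is nonincreasing in $\mu$, so $M<P$ on the part of the surface lying in $\mathcal G$. Therefore $\{M=P\}$ has measure zero. It contains every point with $\mu>0$ and $z'=0$. The moduli of a random full-power $\mathbf v_1$ have a density on this surface, which completes the proof. ∎

## Appendix C: Proof of Theorem 3

*Proof:* Call a point *aligned* if each user $i\ge2$ is served only from the antenna that reaches it. Let $q_i$ be its power on that antenna. When all $q_i>0$, the quadratic form (2) of station 2 is diagonal and positive definite, and the linear term of user $i$ involves only its own antenna. The next iterate is therefore aligned.

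Let $\boldsymbol\omega=(p,q_2,\dots,q_5)$. At aligned points,

$$R\le f(\boldsymbol\omega):=\log(1+3p)+\sum_{i=2,3}\log\Big(1+\frac{6q_i}{1+p}\Big)+\sum_{i=4,5}\log(1+3q_i),$$

with equality when $z=0$. At the all-ones vector $\mathbf 1$, the gradient of $f$ is $(0,\frac34,\frac34,\frac34,\frac34)$. The Hessian form is

$$-\tfrac1{16}dp^2-\tfrac1{64}\sum_{i=2,3}(dp+6\,dq_i)^2-\tfrac9{16}\sum_{i=4,5}dq_i^2,$$

which is negative definite. So on a small closed ball $\mathcal A$ around $\mathbf 1$, the center is the only maximizer of $f$ subject to $\sum_i q_i\le4$.

The derivation of (6) holds at aligned points, with $m$ now a continuous function of $\boldsymbol\omega$ satisfying $m(\mathbf 1)=1$. Shrink $\mathcal A$ so that $1/4<\ell<3/4$ and $m^2p+\ell^2(P-p)+6/3600<P$ on it. If $\boldsymbol\omega\in\mathcal A$, $|y|>1/2$ and $z\ne0$, then (6) is feasible. It gives $|y'|>1/2$ and $0<|z'|<|z|$.

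The new vector $\boldsymbol\omega'$ is a continuous function of $(\boldsymbol\omega,\beta_4,\beta_5)$, and $1-|z|^2\le\beta_i\le1$. When all these arguments equal one, the four users of station 2 have equal powers and SINR 3. Their unconstrained updates exceed the budget, so symmetry gives $\boldsymbol\omega'=\mathbf 1$.

Choose $\epsilon>0$ so that $\|\boldsymbol\omega-\mathbf 1\|<\epsilon$ and $|z|<\epsilon$ imply $\boldsymbol\omega,\boldsymbol\omega'\in\mathcal A$. Then choose $\eta>0$ so that every feasible $\boldsymbol\omega\in\mathcal A$ with $f(\boldsymbol\omega)>f(\mathbf 1)-\eta$ is within $\epsilon$ of $\mathbf 1$. Since $R$ never decreases, the aligned points with

$$\|\boldsymbol\omega-\mathbf 1\|<\epsilon,\qquad0<|z|<\epsilon,\qquad|y|>1/2,\qquad R>f(\mathbf 1)-\eta$$

form an invariant set. On it $y$ reverses direction at every step, so $|y'-y|>1$.

This set contains full-power points: take $\boldsymbol\omega=\mathbf 1$, take $z$ small, and put the remaining power in $y$. The update is unique and continuous near such a point, and its output is aligned. So a neighborhood of that point in $\mathbb S$ is mapped into the invariant set. ∎

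## Appendix D: Proof of Theorem 4

*Proof:* The index $j$ ranges over candidates. Let $L_j=|200\,\mathbf d_j^H\boldsymbol\xi|^2$ and $Q=\sum_j|v_j|^2$. Then

$$\Upsilon_j=1+L_j+\Gamma|v_7|^2,\qquad\Upsilon_6=1+|v_7|^2+Q\le K-5 .$$

When $|v_6|=1$, we have $-\partial R_6/\partial\Upsilon_6=\pi_6=1/(\Upsilon_6(\Upsilon_6+1))>1/K^2$.

*Step 1: local maxima.* Links 2 to 6 interfere with nobody, so at a local maximum they use full power. The derivative of $R$ with respect to $|v_7|^2$ is at most $1/K^2-\pi_6<0$, so $v_7=0$. By (8), at least $n$ candidates have $L_j\le1$. For each of them, with $q=|v_j|^2$,

$$\frac{\partial R}{\partial q}=\frac2{1+L_j+2q}-\pi_6\ge\frac1{1+q}-\frac1{(1+q)(2+q)}>0 .$$

Hence $q=1$, and $R_j$ is at least one bit. Every SINR in the network is at most 6, so $R$ is always below $3K$ bits. This proves (a).

*Step 2: the updates.* Implication (4) holds for links 2 to 6, so assume that they are at full power. By (2) and (3),

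$$|v_j'|\le\frac{2|v_j|}{\pi_6\Upsilon_j},\qquad\pi_j\le\frac{2|v_j|^2}{\Upsilon_j^2},\qquad|v_7'|\le\frac{|v_7|}{K^2\pi_6}\le\Big(1-\frac5K\Big)|v_7|.\tag{13}$$

In particular $v_7^t\to0$. Transmitter 1 minimizes

$$\Phi+\sum_j\pi_j\,|200\,\mathbf d_j^H\boldsymbol\xi'|^2.\tag{14}$$

*Step 3: a trapping region.* The constants in this step do not depend on $n$ or $\Gamma$. In a suitable norm, the map (7) shrinks the distance to $(1,1)$ by a factor $\eta<1$ on every small closed ball $\mathcal B$ around that point. Consider states with

$$(|x|,|y|)\in\mathcal B,\qquad0<|z|\le1/2.\tag{15}$$

At the center of $\mathcal B$, the point (6) has $\boldsymbol\xi'=(x,-y)$, so $\boldsymbol\xi\boldsymbol\xi^H+\boldsymbol\xi'\boldsymbol\xi'^H=2\mathbf I$. Fix $\mathcal B$ so small that, on (15), the point (6) satisfies the following with a uniform margin:

$$\|\mathbf v_1'\|^2<P,\qquad\tfrac13<|z'/z|<\tfrac23,\qquad\boldsymbol\xi\boldsymbol\xi^H+\boldsymbol\xi'\boldsymbol\xi'^H\succ\mathbf I,\qquad(|x'|,|y'|)\in\operatorname{int}\mathcal B.\tag{16}$$

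We next bound the effect of the candidates in terms of $\rho=\sqrt Q/|z|$. Use the variables $\mathbf b=(x',y',z'/z)$, and let $\hat{\mathbf b}$ be their value at (6). After the last two residuals in (5) are divided by $z$, the three residuals form an invertible linear function of $\mathbf b-\hat{\mathbf b}$. Its coefficients depend continuously on $(x,y)$ alone. Also $\pi_4,\pi_5\ge3/10$ on (15). By compactness,

$$\Phi\ge c|z|^2\|\mathbf b-\hat{\mathbf b}\|^2 .$$

By (13), the value of (14) at $\hat{\mathbf b}$ is at most a constant times $Q$. So the unconstrained minimizer of (14) satisfies

$$\|\mathbf b-\hat{\mathbf b}\|\le C\rho.\tag{17}$$

Hence there is $\rho_*\in(0,1]$ such that, whenever (15) holds and $\rho\le\rho_*$, this minimizer also satisfies (16). It is then the actual update, and (15) holds again.

In such a step $Q\le1$, so $\pi_6\ge1/12$. By (13), $|v_j'|\le24|v_j|/(1+L_j)$, and therefore $\rho'\le72\rho$. Moreover, (16) gives $L_j+L_j'\ge40000$ for every $j$. Two consecutive such steps thus give

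$$\rho''\le\frac{9\cdot24^2}{40000}\,\rho\le\frac\rho2 .$$

Suppose that at some time

$$(|x|,|y|)\in\operatorname{int}\mathcal B,\qquad0<|z|<1/2,\qquad\rho<\rho_*/72.\tag{18}$$

By induction over pairs of steps, (15) and $\rho\le\rho_*$ hold forever after, and $\rho\to0$.

*Step 4: the limit points.* On such an orbit $z\to0$ and $Q\to0$. By (17), the distance $d_t$ from $(|x^t|,|y^t|)$ to $(1,1)$ obeys $d_{t+1}\le\eta d_t+O(\rho_t)$, so $d_t\to0$. Then (6) and (17) give $|y^{t+1}-y^t|\to2$, and the iterates do not converge.

Every limit point has $|x|=|y|=1$ and $z=v_7=Q=0$. Its sum rate is 11 bits, which bounds every $R(\mathbf V^t)$ by monotonicity. The point is stationary by [1, Theorem 3]. By (8), some candidate has $L_j\le1$ there. Setting its beamformer to $\epsilon\in[-1,1]$ raises the sum rate by

$$\log\Big(1+\frac{2\epsilon^2}{1+L_j}\Big)+\log\Big(1+\frac1{1+\epsilon^2}\Big)-\log2\ \ge\ \log\Big(1+\frac{\epsilon^2}2\Big).$$

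So every limit point is a strict saddle.

*Step 5: entering the region.* Let $\Omega_\Gamma$ consist of the feasible initial points with $|v_2|,\dots,|v_6|>0.9$ whose orbit satisfies (18) at some time $\tau\ge1$ and has $xyz\neq0$ up to that time. At all these states each transmitter's cost is strictly convex, so the update is unique and continuous. Hence $\Omega_\Gamma$ is relatively open in $\mathbb S$. By (4), Steps 3 and 4 apply to all its points.

Fix a full-power initial point whose first five beamformers lie in the full-measure set of Appendix B. Their five-user orbit always has $xyz\ne0$, and it meets the first two conditions of (18) at some time $\tau\ge1$.

In the enlarged channel $|v_7^0|=1$, so $\Upsilon_j\ge\Gamma$ at time 0. By (13), $\pi_j\le2/\Gamma^2$ at time 0, and $|v_j^t|\le(2K^2)^t/\Gamma$ for $t\ge1$. As $\Gamma\to\infty$, the second term of (14) therefore vanishes at all times up to $\tau$. By continuity of the minimizer, $\mathbf v_1^t$ tends to its five-user value for each $t\le\tau$. The limiting $z^\tau$ is nonzero, so $\rho_\tau\to0$. The initial point thus belongs to $\Omega_\Gamma$ for all large $\Gamma$.

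By Fatou's lemma, the probability of $\Omega_\Gamma$ tends to one as $\Gamma\to\infty$ through the integers. Choosing $\Gamma$ so that it is at least $1-\delta$ proves (b). ∎
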